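\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\ff}{{\mathbb F}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Optimization under changes of regime of interest rate:\\ exact conditions for a bounded solution of the BSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
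\maketitle

\begin{abstract}
We maximize the power utility, with exponent $p\in(0,1)$, of consumption and terminal wealth, when the stock is driven by a Brownian motion and a non-negative interest rate changes regime at random times. No immersion, intensity or density is assumed. The number of remaining changes must have bounded conditional exponential moments of every order, which is automatic for a single change. For a bounded interest rate and risk premium, the Brownian motion has an information drift and the BSDE of the problem has a solution, bounded above and away from zero, if and only if the conditional probabilities of the regime history satisfy a reverse H\"older inequality of order $1/(1-p)$. The moment assumption cannot be dropped from this result. For unbounded coefficients, when the information drift exists, we obtain a second necessary and sufficient condition, which involves one explicit process.
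\end{abstract}

\section{Introduction}

A jump of the interest rate which cannot be hedged makes the market incomplete, and the consumption-investment problem then leads to a nonlinear backward stochastic differential equation (BSDE). Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} treat power utility with one change of regime, at a random time $\tau$. They prove that the BSDE of the dual problem has a unique solution which is bounded and bounded away from zero, and they deduce the optimal strategy. Their market coefficients are bounded, $\tau$ has a bounded intensity, and the filtration $\ff$ of the Brownian motion $B$ is immersed in the filtration of the investor. In their conclusion, they observe that immersion could be replaced by boundedness of the drift which $B$ acquires in the larger filtration, but that they know no condition on $\tau$ which ensures it.

Many sufficient conditions are available for related equations. We mention Hu \emph{et al.} \cite{HIM} for the Brownian case, Becherer \emph{et al.} \cite{BBK} for general jumps, Hu, Shi and Xu \cite{HSX} for Markov regime switching, Hu, Liang and Tang \cite{HLT} for unbounded markets, and Jeanblanc \emph{et al.} \cite{JMPR} for exponential utility with an unbounded intensity. Jiao and Pham \cite{JP} replace immersion by a density hypothesis, and assume that a martingale measure exists and that the value is finite; see \cite{JKP} for several random times. For logarithmic utility, the gain due to an enlargement of filtration is measured by an entropy, see Ankirchner \emph{et al.} \cite{ADI} and Aksamit \cite{Ak}. Generalized entropies also govern embeddings between spaces of semimartingales \cite{ADI2}.

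The results closest to ours are due to Nutz \cite{N1,N2} and to Frei, Mocha and Westray \cite{FMW}. In a general semimartingale market, \cite[Proposition 4.5]{N1} shows that the value process is bounded if and only if \emph{some} element of the dual domain satisfies a reverse H\"older inequality. That element has still to be found. In \cite{FMW} one finds the best sufficient condition in terms of conditional exponential moments of the market price of risk. Neither result says which random times are allowed.

We answer this question. We allow several changes of regime, with marks, under a moment condition {\bf (N)} on their number. It holds for any bounded number of arbitrary random times, and for any bounded intensity. Under {\bf (N)}, and for bounded coefficients, Theorem \ref{th1} shows that the conclusion of \cite{IJLN} holds \emph{if and only if}
$$
\bE\big[\bP(A|\F_T)^{1/(1-p)}\big|\F_t\big]\le C\,\bP(A|\F_t)^{1/(1-p)}
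$$
for every $t$ and every event $A$ of the regime history up to $t$. Immersion is the case $C=1$. The condition involves neither the market nor any optimization, and the semimartingale property of $B$ is a consequence of it. The main point of the proof is that, between two changes, a strategy is a functional of $B$ and of a frozen history, so that a maximal inequality controls its return.

Theorem \ref{th2} removes the bounds on the coefficients. Under {\bf (N)}, and when $B$ has an information drift, it replaces the search over the dual domain by a test on one explicit process: the discounted minimal martingale density, divided by the survival factor of the changes. We also show that {\bf (N)} cannot be dropped from Theorem \ref{th1}, and that the minimal density alone gives the wrong answer, even for one change. To our knowledge both criteria are new. They concern bounded solutions, which is the class used in \cite{IJLN}; we do not characterize finiteness of the value.

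Sections \ref{setup} and \ref{model} contain the hypotheses and the model. The two theorems are proved in Section \ref{dual}. Section \ref{primal} gives the optimal strategy, and Section \ref{sharp} the examples.

\section{Set up}\label{setup}

Let $B$ be a one dimensional Brownian motion on $[0,T]$, $T<\infty$, defined on a complete probability space, and let $\ff=(\F_t)$ be its augmented filtration. The changes of regime occur at random times $\tau_1\le\tau_2\le\cdots$ with values in $(0,T]\cup\{\infty\}$, such that $\tau_k<\tau_{k+1}$ on $\{\tau_k<\infty\}$. They carry marks $\zeta_k$ with values in a Polish space. We set
$$
H_t:=\sum_{k\ge1}\one_{\tau_k\le t}\;,\qquad \eta_t:=(\tau_k,\zeta_k)_{k\le H_t}\;,
$$
and we suppose that $H_T<\infty$. Thus $\eta_t$ is the regime history. Let $\G^0_t:=\F_t\vee\sigma(\eta_t)$. The filtration $\bG$ of the investor is given by $\G_t:=\bigcap_{s>t}\G^0_s$ for $t<T$ and $\G_T:=\G_T^0$. Since $\tau_1>0$, Blumenthal's law shows that $\G_0$ is trivial. Martingales, stopping times and predictability refer to $\bG$ unless we say otherwise.

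We fix $p\in(0,1)$ and write
$$
q:=\frac p{p-1}<0\;,\qquad \beta:=1-q=\frac1{1-p}\;.
$$
The letter $C$ denotes a finite constant which may change from line to line. Each statement will specify which of the following hypotheses it uses.

\begin{itemize}
\item[{\bf (N)}] For every $K>1$ there is a constant $C_K$ such that $\bE[K^{H_T-H_t}|\G_t]\le C_K$ for all $t$.

\item[{\bf (I$_p$)}] There is a constant $C$ such that, for all $t\in[0,T]$ and $A\in\sigma(\eta_t)$,
\begin{equation}\label{Ip}
\bE\big[\bP(A|\F_T)^\beta\big|\F_t\big]\le C\,\bP(A|\F_t)^\beta\;.
\end{equation}

\item[{\bf (S)}] There is a predictable process $\mu$, the information drift, such that $\int_0^T\mu_t^2dt<\infty$ a.s. and $W:=B-\int_0^\cdot\mu_tdt$ is a $\bG$-Brownian motion.
\end{itemize}

\begin{Remark}
Hypothesis {\bf (N)} holds if $H_T$ is bounded. It also holds if $H$ has a bounded intensity $\lambda$, since $K^H\exp(-(K-1)\int_0^\cdot\lambda_tdt)$ is a supermartingale. For a single time $\tau$ without mark, Minkowski's inequality reduces {\bf (I$_p$)} to the events $\{\tau>t\}$ and $\{\tau\in E\}$, $E\subset[0,t]$. For instance, {\bf (I$_p$)} holds if $\bP(\tau>t|\F_t)$ is bounded away from zero and $\tau$ has conditional densities $\alpha_t(u)$ on $[0,T]$ with $\bE[\alpha_T(u)^\beta|\F_t]\le C\alpha_t(u)^\beta$ for $u\le t$.
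\end{Remark}

If $\xi\ge0$, $Y$ is c\`adl\`ag and adapted, and $\bE[\xi|\G_t]\le Y_t$ for each $t$, then the same inequality holds at stopping times. We use this fact without comment. We shall also need a martingale form of Gehring's lemma. The argument is classical, see Dol\'eans-Dade and Meyer \cite{DM} and Kazamaki \cite{K2}.

\begin{Lemma}\label{gehring}
Let $Y$ be a non-negative c\`adl\`ag martingale on $[t,T]$, in a filtration $(\K_s)$ satisfying the usual conditions, and let $\alpha\in(0,1)$. Suppose that $\alpha Y\le Y_-$ on $(t,T]$ and that $\bP(Y_T\ge\alpha Y_\rho|\K_\rho)\ge\alpha$ for all stopping times $\rho$ with values in $[t,T]$. Then
$\bE[Y_T^{1+\delta}|\K_t]\le CY_t^{1+\delta}$, where $\delta>0$ and $C$ depend only on $\alpha$.
\end{Lemma}

\begin{proof}
We may work on $\{Y_t>0\}$. Set $\rho_0:=t$ and $\rho_{n+1}:=\inf\{s>\rho_n:Y_s>2Y_{\rho_n}/\alpha\}$, with $\inf\emptyset=\infty$. On $\{\rho_n<\infty\}$ the maximal inequality gives $\bP(\rho_{n+1}<\infty|\K_{\rho_n})\le\alpha/2$, hence $\bE[Y_T\one_{\rho_{n+1}=\infty}|\K_{\rho_n}]\ge\alpha^2Y_{\rho_n}/2$. By induction,
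$$
\bE[Y_T\one_{\rho_n<\infty}|\K_t]\le(1-\alpha^2/2)^nY_t\;.
$$
Almost surely $\rho_n=\infty$ for large $n$, and $Y_T\le(2/\alpha^2)^{n+1}Y_t$ on $\{\rho_n<\infty=\rho_{n+1}\}$. We choose $\delta>0$ such that $(2/\alpha^2)^\delta(1-\alpha^2/2)<1$ and sum over $n$.
\end{proof}

Solutions of BSDEs are sought in the following spaces.
\begin{itemize}
\item $\mathcal S^{\infty,+}$ consists of the c\`adl\`ag adapted processes which lie between two positive constants.
\item $\mathcal H^2$ consists of the predictable processes $\psi$ with $\bE\int_0^T\psi_t^2dt<\infty$.
\item Under {\bf (S)}, $\mathcal M^\perp$ consists of the square integrable martingales $N$ with $N_0=0$ and $[N,W]=0$.
\end{itemize}

\section{Model}\label{model}

Let $r\ge0$, $\nu$ and $\sigma>0$ be predictable processes and let $\theta^0:=(\nu-r)/\sigma$ be the risk premium. We always suppose that $\int_0^T(r_t+\sigma_t^2+|\theta^0_t|^2)dt<\infty$ a.s. By bounded coefficients we mean the following hypothesis, which is satisfied in \cite{IJLN}.
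\begin{itemize}
\item[{\bf (B)}] The processes $r$ and $\theta^0$ are uniformly bounded.
\end{itemize}
Under {\bf (S)}, the savings account and the stock are defined by
$$
dS^0_t=r_tS^0_tdt\;,\quad S_0^0=1\;,\qquad dS_t=S_t(\nu_tdt+\sigma_tdB_t)\;.
$$
We put $R:=1/S^0$ and $\theta:=\theta^0+\mu$. Note that $\theta$ may be unbounded under {\bf (B)}.

An investor with wealth $X$ holds a fraction $\pi$ of it in the stock and consumes at rate $c$. With $h:=\pi\sigma$ and $\kappa:=c/X$, the wealth satisfies
$$
dX_t=X_t\big[(r_t+h_t\theta_t-\kappa_t)dt+h_tdW_t\big]\;,\qquad X_0=x>0\;.
$$

\begin{Definition}
A strategy is a pair $(h,\kappa)$ of predictable processes with $\kappa\ge0$ and $\int_0^T(h_t^2+\kappa_t)dt<\infty$ a.s.
\end{Definition}

The primal problem is
$$
V(x):=\sup_{(h,\kappa)}\frac1p\,\bE\Big[\int_0^Tc_s^pds+X_T^p\Big]\;,
$$
and its value process is
\begin{equation}\label{value}
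\esssup_{(h,\kappa)}\;X_t^{-p}\,\bE\Big[\int_t^Tc_s^pds+X_T^p\,\Big|\,\G_t\Big]\;,\qquad t\in[0,T]\;.
\end{equation}
In \cite{IJLN} one also requires $h\in\mathcal H^2$. Our optimal strategy will have this property.

\section{Dual approach}\label{dual}

\subsection{Deflators and the BSDE}

Assume {\bf (S)}. A \emph{deflator} is a positive c\`adl\`ag process $Y$ with $Y_0=1$ such that $YX$ is a supermartingale for every wealth process $X$ without consumption. An example is $RL^0$, where $L^0:=\E(-\int\theta dW)$ is the minimal martingale density. For $a\in(0,1)$, H\"older's inequality gives, for such $Y$ and $X$,
\begin{equation}\label{holder}
\bE\big[(X_T/X_t)^a\big|\G_t\big]\le\bE\big[(Y_T/Y_t)^{a/(a-1)}\big|\G_t\big]^{1-a}\;.
\end{equation}
We say that {\bf (P$_a$)} holds if the left-hand side is bounded by a constant, uniformly in $t$ and in the wealth process $X$ without consumption.

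Define
$$
g^{h,\kappa}(t,y,z):=\kappa^p+py\Big(r_t+h\theta_t-\kappa-\frac{1-p}2h^2\Big)+phz\;.
$$
For $y>0$, the maximum over $h\in\mathbb R$ and $\kappa\ge0$ is attained at $h=\beta(\theta_t+z/y)$, $\kappa=y^{-\beta}$, and equals
$$
g(t,y,z):=(1-p)y^q+pr_ty+\frac p{2(1-p)}\frac{(\theta_ty+z)^2}y\;.
$$
We study the BSDE
\begin{equation}\label{bsde}
\Psi_t=1+\int_t^Tg(s,\Psi_s,\psi_s)ds-\int_t^T\psi_sdW_s-(N_T-N_t)\;.
\end{equation}
By a \emph{solution} we always mean a solution $(\Psi,\psi,N)$ in $\mathcal S^{\infty,+}\times\mathcal H^2\times\mathcal M^\perp$.

This is the dual BSDE of \cite{IJLN}, written in a variable in which it makes sense without an intensity. Indeed, suppose that $H$ has an intensity $\lambda$ and that every $N\in\mathcal M^\perp$ is a stochastic integral with respect to $H-\int\lambda dt$. This is the case in \cite{IJLN}, by Kusuoka's theorem \cite{Ku}. It\^o's formula then shows that \eqref{bsde} is equivalent, for $\Phi:=\Psi^\beta$, to
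\begin{equation}\label{bsdedual}
\begin{split}
d\Phi_t={}&\Big[\Big(qr_t-\frac12q(q-1)\theta_t^2+(1-q)\lambda_t\Big)\Phi_t+q\theta_t\wh\varphi_t\\
&\quad-(1-q)\lambda_t(\Phi_t+\wt\varphi_t)^{1-p}\Phi_t^p-1\Big]dt+\wh\varphi_tdW_t+\wt\varphi_tdH_t\;,\qquad\Phi_T=1\;.
\end{split}
\end{equation}
For $\mu=0$, this is the equation of \cite[Theorem 1]{IJLN}.

Finally, suppose that $d\Psi=-dA+\psi dW+dN$, with $A$ predictable and of finite variation, $\psi\in\mathcal H^2$ and $N\in\mathcal M^\perp$. For any strategy, the process $J:=X^p\Psi+\int_0^\cdot c_s^pds$ satisfies
\begin{equation}\label{ito}
dJ_t=X_t^p\big[g^{h_t,\kappa_t}(t,\Psi_t,\psi_t)dt-dA_t\big]+X_t^p\big[(ph_t\Psi_{t^-}+\psi_t)dW_t+dN_t\big]\;.
\end{equation}

\subsection{Verification and uniqueness}

The two propositions of this subsection link \eqref{bsde} with {\bf (P$_a$)}. They are known in substance, see \cite{N1,N2,FMW}. We prove them in the form that we need.

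\begin{Proposition}\label{verif}
Assume {\bf (S)} and let $(\Psi,\psi,N)$ be a solution of \eqref{bsde}.
\begin{enumerate}[(i)]
\item The process $\Psi$ is the value process \eqref{value}, so the solution is unique. The strategy $h^*:=\beta(\theta+\psi/\Psi_-)$, $\kappa^*:=\Psi_-^{-\beta}$ is optimal, and $h^*\in\mathcal H^2$.
\item Let $\wh N:=\int dN/\Psi_-$. Then $L^*:=L^0\E(\wh N)$ is the density of an equivalent local martingale measure, and $Y^*:=RL^*$ satisfies, for some $\delta>0$,
\begin{equation}\label{RH}
\bE\big[(Y^*_T/Y^*_t)^{q(1+\delta)}\big|\G_t\big]\le C\;,\qquad t\in[0,T]\;.
\end{equation}
In particular {\bf (P$_a$)} holds for some $a\in(p,1)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $m:=\int\psi dW+N$. Since $g\ge0$, It\^o's formula for $(\|\Psi\|_\infty-\Psi)^2$ gives $\bE[[m]_T-[m]_t|\G_t]\le\|\Psi\|_\infty^2$. The jumps of $m$ are bounded, so $m$ is a BMO martingale. Moreover $\bE[\int_t^Tg\,ds|\G_t]=\Psi_t-1$ and $\theta^2\le C(g+\psi^2)$. Hence $\int\theta dW$ is in BMO and $h^*\in\mathcal H^2$.

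The stochastic exponential of a BMO martingale whose jumps exceed $-1+\varepsilon$, for some $\varepsilon>0$, is a uniformly integrable martingale \cite{K1,DM}. Since $1+\Delta\wh N=\Psi/\Psi_-$, this applies to $L^*$ and to
$$
\Xi:=\E\Big(\int(h^*-\theta)dW+\wh N\Big)\;.
$$
By \eqref{ito}, $J$ is a non-negative local supermartingale, hence a supermartingale, for every strategy. For $(h^*,\kappa^*)$ it is a local martingale. In that case $(c^*)^p=\kappa^*(X^*)^p\Psi_-$ and $ph^*+\psi/\Psi_-=h^*-\theta$, so that
\begin{equation}\label{Xi}
(X^*_t)^p\Psi_t=x^p\Psi_0\,e^{-\int_0^t\kappa^*_sds}\,\Xi_t\;.
\end{equation}
As $\kappa^*$ is bounded, $0\le J\le C(\Xi+\int_0^T\Xi_sds)$, and $J$ is a martingale. This proves (i).

(ii) Yor's formula gives $Y^*X^*=xe^{-\int\kappa^*ds}\,\Xi$. Together with \eqref{Xi}, this yields
\begin{equation}\label{Ystar}
Y^*=\frac{\Psi\,(X^*)^{p-1}}{\Psi_0\,x^{p-1}}\;.
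\end{equation}
Therefore $(Y^*)^q/\Xi$ lies between two positive constants. Since $Y^*$ is a supermartingale, $\bP(Y^*_T\le2Y^*_\rho|\G_\rho)\ge1/2$ for every stopping time $\rho$. Also $\Xi/\Xi_-=\Psi/\Psi_-$ is bounded. Lemma \ref{gehring} applies to $\Xi$ and gives \eqref{RH}. The last claim follows from \eqref{holder} with $a/(a-1)=q(1+\delta)$.
\end{proof}

\begin{Proposition}\label{exist}
Under {\bf (S)} and {\bf (P$_p$)}, the BSDE \eqref{bsde} has a solution.
\end{Proposition}

\begin{proof}
Let $\Psi$ be the value process. Given a strategy and a time $t$, deposit in the savings account what would be consumed after $t$. This gives a wealth process $\bar X$ without consumption on $[t,T]$, with $\bar X_t=X_t$ and $\bar X_T\ge X_T+\int_t^Tc_sds$. By H\"older's inequality, $\int_t^Tc_s^pds+X_T^p\le(1+T)^{1-p}\bar X_T^p$. Hence $1\le\Psi\le C$.

Since the value is finite, the dynamic programming principle holds: $\Psi$ has a c\`adl\`ag version and $J$ is a supermartingale for every strategy. This is \cite[Propositions 3.1 and 3.4]{N1}, applied to discounted quantities with the utility weight $R^{-p}$. Taking $h=\kappa=0$ and using $r\ge0$, we see that $\Psi$ is a bounded supermartingale. Its Doob--Meyer and Kunita--Watanabe decompositions give $d\Psi=-dA+\psi dW+dN$, with $\psi\in\mathcal H^2$ and $N\in\mathcal M^\perp$.

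The pointwise maximizers of $g^{h,\kappa}(t,\Psi_{t^-},\psi_t)$ form a strategy. By \eqref{ito}, the process $A':=A-\int_0^\cdot g(s,\Psi_s,\psi_s)ds$ is therefore non-decreasing. By \eqref{ito} again, $J+\int X^pdA'$ is a non-negative local supermartingale for every strategy. For $x=1$ we obtain
$$
\bE\Big[\int_0^Tc_s^pds+X_T^p\Big]+\bE\int_0^TX_s^pdA'_s\le\Psi_0\;.
$$
We apply this to the wealth $(1-\varepsilon)X+\varepsilon S^0\ge\varepsilon$, with consumption $(1-\varepsilon)c$, and take the supremum over the original strategy. This gives $(1-\varepsilon)^p\Psi_0+\varepsilon^p\bE[A'_T]\le\Psi_0$, hence $\bE[A'_T]\le\varepsilon^{1-p}\Psi_0$. Letting $\varepsilon\to0$ shows that $A'=0$.
\end{proof}

\subsection{Solution of the BSDE for bounded coefficients}

Our first main result identifies the exact substitute for immersion.

\begin{Theorem}\label{th1}
Assume {\bf (N)} and {\bf (B)}. For $p\in(0,1)$, the following are equivalent.
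\begin{enumerate}[(a)]
\item Hypothesis {\bf (I$_p$)} holds.
\item Hypothesis {\bf (S)} holds and the BSDE \eqref{bsde} has a solution in $\mathcal S^{\infty,+}\times\mathcal H^2\times\mathcal M^\perp$.
\end{enumerate}
The solution is then unique and $\Psi\ge1$. The exponents $p$ for which these statements hold form an open interval $(0,p^*)$, with $p^*\in[0,1]$, which does not depend on $r$, $\nu$ or $\sigma$.
\end{Theorem}

For the proof, we first put {\bf (I$_p$)} in dual form and show that it improves itself. We then estimate the return of a strategy from one change of regime to the next.

\begin{Lemma}\label{dualform}
Hypothesis {\bf (I$_p$)} holds with the constant $C$ if and only if
\begin{equation}\label{Ipdual}
\bE[\xi|\G_t]\le C^{1-p}\,\bE[\xi^{1/p}|\F_t]^p
\end{equation}
for all $t$ and all $\F_T$-measurable $\xi\ge0$. Moreover, {\bf (I$_p$)} implies {\bf (I$_{p'}$)} for some $p'\in(p,1)$.
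\end{Lemma}

\begin{proof}
Assume {\bf (I$_p$)}. Inequality \eqref{Ip} holds for $A=\bigcup_j(F_j\cap A_j)$, where $(F_j)$ is a finite $\F_t$-measurable partition and $A_j\in\sigma(\eta_t)$. These events form an algebra which generates $\G^0_t$, and \eqref{Ip} is preserved when indicators converge in probability. So it holds on $\G^0_t$.

Now let $A\in\G_t$, $t<T$, and consider the continuous $\ff$-martingales $Z_s:=\bP(A|\F_s)$ and $Y_s:=\bE[Z_T^\beta|\F_s]$. Since $A\in\G^0_s$ for $s>t$, continuity gives $Y\le CZ^\beta$ on $[t,T]$. By the conditional H\"older inequality,
$$
\bE[\xi\one_A]=\bE[\xi Z_T]\le C^{1-p}\,\bE\big[\bE[\xi^{1/p}|\F_t]^pZ_t\big]=C^{1-p}\,\bE\big[\bE[\xi^{1/p}|\F_t]^p\one_A\big]\;,
$$
which is \eqref{Ipdual}. Conversely, take $\xi=Z_T^{\beta-1}$ in \eqref{Ipdual}, multiply by $\one_A$ and condition on $\F_t$. We get $Y_t\le C^{1-p}Y_t^pZ_t$, which is \eqref{Ip}.

For the last claim, let $\rho$ be an $\ff$-stopping time with values in $[t,T]$ and let $F:=\{Z_T\ge Z_\rho/2\}$. Then
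$$
Z_\rho/2\le\bE[Z_T\one_F|\F_\rho]\le C^{1-p}Z_\rho\,\bP(F|\F_\rho)^p\;.
$$
Since $F\supset\{Z_\rho=0\}$, it follows that $\bP(F|\F_\rho)\ge(2C^{1-p})^{-1/p}$. On $F$ we have $Y_T\ge2^{-\beta}Y_\rho/C$. Lemma \ref{gehring}, applied to $Y$, gives \eqref{Ip} with the exponent $\beta(1+\delta)$, where $\delta$ and the new constant do not depend on $t$ or $A$.
\end{proof}

We call $h$ \emph{simple} if $h=\sum_iu_i(B_{\cdot\wedge t_i},\eta_{t_i})\one_{(t_i,t_{i+1}]}$ for a deterministic grid $0=t_0<\dots<t_n=T$ and bounded Borel functions $u_i$. For such $h$, the process
$$
\E^h_t:=\exp\Big(\int_0^th_sdB_s-\frac12\int_0^th_s^2ds\Big)
$$
is defined pathwise, without {\bf (S)}.

\begin{Proposition}\label{key}
Assume {\bf (N)} and {\bf (I$_p$)}. Then {\bf (S)} holds, and there are $a\in(p,1)$ and $C$ such that
\begin{equation}\label{keybound}
\bE\big[(\E^h_T/\E^h_t)^a\big|\G_t\big]\le C
\end{equation}
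for all $t$ and all predictable $h$ with $\int_0^Th_s^2ds<\infty$ a.s.
\end{Proposition}

\begin{proof}
By Lemma \ref{dualform}, we can choose $p<a<b<p'<1$ such that {\bf (I$_{p'}$)} holds.

\medskip\noindent{\bf Step 1.} \textit{Freezing the history.}
On an extension of the space, let $B^{(t)}$ be equal to $B$ up to time $t$ and continued by a Brownian motion independent of $\G_T$. We claim that, for every Borel function $f\ge0$,
\begin{equation}\label{frozen}
\bE[f(B,\eta_t)|\G_t]\le C\,\bE\big[f(B^{(t)},\eta_t)^{1/p'}\big|\G_t\big]^{p'}\;.
\end{equation}
Suppose first that $f(w,y)=\sum_jf_j(w)\one_{E_j}(y)$, with finitely many disjoint $E_j$ and bounded $f_j\ge0$. Then \eqref{frozen} follows from \eqref{Ipdual} for $p'$, because $\bE[f_j(B^{(t)})^{1/p'}|\G_t]=\bE[f_j(B)^{1/p'}|\F_t]$. Every bounded Borel $f\ge0$ is a bounded limit of such functions, almost everywhere for the sum of the laws of $(B,\eta_t)$ and $(B^{(t)},\eta_t)$. Dominated and monotone convergence prove the claim.

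\medskip\noindent{\bf Step 2.} \textit{The return up to the next change.}
Let $h$ be simple and let $t<T$ be a point of its grid. Let $\rho(t)$ be the first grid point $t_j>t$ with $H_{t_j}>H_t$, or $T$ if there is none. Define
$$
f_0(w,y):=\max_{t_j\ge t}\;\exp\sum_{t\le t_i<t_j}\Big(u_i(w_{\cdot\wedge t_i},y)(w_{t_{i+1}}-w_{t_i})-\frac12u_i(w_{\cdot\wedge t_i},y)^2(t_{i+1}-t_i)\Big)\;.
$$
Since $\eta_{t_i}=\eta_t$ for $t\le t_i<\rho(t)$, we have $\E^h_{\rho(t)}/\E^h_t\le f_0(B,\eta_t)$. Conditionally on $\G_t$, the variable $f_0(B^{(t)},\eta_t)$ is the maximum of a positive martingale which starts from $1$. It exceeds $z\ge1$ with probability at most $1/z$, so its moment of order $b/p'$ is at most $p'/(p'-b)$. Applying \eqref{frozen} to $f=f_0^b$, we get
\begin{equation}\label{onestage}
\bE\big[(\E^h_{\rho(t)}/\E^h_t)^b\big|\G_t\big]\le C_1\;,
\end{equation}
where $C_1>1$ does not depend on $h$, on the grid or on $t$.

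\medskip\noindent{\bf Step 3.} \textit{Iteration.}
Let $h$ be simple and $t<T$. Refining the grid, we may suppose that it contains $t$. Set $\rho_0:=t$ and $\rho_{j+1}:=\rho(\rho_j)$, until the first index $n^*$ with $\rho_{n^*}=T$. Every step except possibly the last contains a change, so $n^*\le1+H_T-H_t$. The $\rho_j$ are stopping times with values in the grid. By \eqref{onestage}, the sequence $C_1^{-(j\wedge n^*)}(\E^h_{\rho_{j\wedge n^*}}/\E^h_t)^b$ is a supermartingale. Hence $\bE[C_1^{-n^*}(\E^h_T/\E^h_t)^b|\G_t]\le1$, and H\"older's inequality gives
$$
\bE\big[(\E^h_T/\E^h_t)^a\big|\G_t\big]\le\bE\big[C_1^{n^*a/(b-a)}\big|\G_t\big]^{1-a/b}\;.
$$
By {\bf (N)}, this proves \eqref{keybound} for simple $h$.

\medskip\noindent{\bf Step 4.} \textit{The information drift.}
We follow the idea of Ankirchner and Imkeller \cite{AI} that finite utility forces the existence of a drift. By Jensen's inequality and Step 3, $\bE\int_0^Th\,dB-\frac12\bE\int_0^Th^2dt\le C$ for all simple $h$. Replacing $h$ by its real multiples gives $|\bE\int_0^Th\,dB|\le C\|h\|_{\mathcal H^2}$. Simple processes are dense in $\mathcal H^2$, because $\G_t\subset\G^0_s$ for $s>t$. So there is $\mu\in\mathcal H^2$ with
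$$
\bE\int_0^Th_tdB_t=\bE\int_0^Th_t\mu_tdt\qquad\text{for all simple }h\;.
$$
It follows that $W=B-\int\mu dt$ is a continuous $\bG$-martingale. Its quadratic variation is $t$, and {\bf (S)} follows from L\'evy's theorem. For a general $h$, take simple $h^n$ with $\int_0^T|h^n-h|^2dt\to0$ in probability. Then \eqref{keybound} follows from Fatou's lemma along a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Under {\bf (S)}, a wealth process without consumption satisfies
\begin{equation}\label{logX}
\log\frac{X_T}{X_t}=\int_t^T\Big(r_s+h_s\theta^0_s-\frac12h_s^2\Big)ds+\int_t^Th_sdB_s\;.
\end{equation}

Assume (a). Proposition \ref{key} gives {\bf (S)} and an exponent $a>p$. By {\bf (B)}, we have $r+h\theta^0\le C+\frac12(1-p/a)h^2$. Hence \eqref{logX} gives
$$
(X_T/X_t)^p\le C\big(\E^{ph/a}_T/\E^{ph/a}_t\big)^a\;.
$$
So {\bf (P$_p$)} holds by \eqref{keybound}, and Proposition \ref{exist} gives (b).

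Assume (b). By Proposition \ref{verif}, {\bf (P$_a$)} holds for some $a>p$. Let $\xi$ be $\F_T$-measurable and lie between two positive constants. By the Brownian representation theorem, $\bE[\xi^{1/p}|\F_t]=\bE[\xi^{1/p}]\,\E^k_t$ for an $\ff$-predictable $k\in\mathcal H^2$. The integral $\int k\,dB$ is the same in $\ff$ and in $\bG$. Let $X$ be the wealth associated with $h=pk/a$ and $\kappa=0$. Since $r\ge0$ and $k\theta^0+\frac12(1-p/a)k^2\ge-C$, formula \eqref{logX} gives
$$
\frac{\xi}{\bE[\xi^{1/p}|\F_t]^p}=(\E^k_T/\E^k_t)^p\le C\,(X_T/X_t)^a\;,
$$
with $C$ independent of $\xi$ and $t$. Conditioning on $\G_t$ proves \eqref{Ipdual} for such $\xi$, and monotone limits extend it to all $\xi\ge0$. Lemma \ref{dualform} gives (a).

Uniqueness and the bound $\Psi\ge1$ follow from Proposition \ref{verif}. Finally, {\bf (I$_p$)} does not involve the market, passes to smaller exponents by Jensen's inequality, and is open in $p$ by Lemma \ref{dualform}.
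\end{proof}

\begin{Remark}
Under the hypotheses of \cite{IJLN}, we have $H\le1$, and {\bf (I$_p$)} holds with $C=1$. In view of \eqref{bsdedual}, Theorem \ref{th1} contains the existence and uniqueness results of that paper. For a single change of regime, it applies to every positive random time.
\end{Remark}

\begin{Remark}
The same tools describe when the drift is bounded, which is the question raised in \cite{IJLN}; compare the description of $\mu$ by conditional probabilities in \cite{ADI}. Assume {\bf (N)} and let $K\ge0$. Then {\bf (S)} holds with $|\mu|\le K$ if and only if
$$
\bE\big[\bP(A|\F_s)^2\big|\F_t\big]\le e^{K^2(s-t)}\,\bP(A|\F_t)^2\;,\qquad t\le s\le T,\quad A\in\sigma(\eta_t)\;.
$$
Indeed, by the proof of Lemma \ref{dualform} on $[t,s]$, this condition means that $\bE[\xi|\G_t]\le e^{K^2(s-t)/2}\bE[\xi^2|\F_t]^{1/2}$ for all $t\le s$ and all $\F_s$-measurable $\xi\ge0$. It holds if $|\mu|\le K$, because $(\E^k)^{1/2}$ has the drift rate $k\mu/2-k^2/8\le K^2/2$ in $\bG$. Conversely, it implies {\bf (I$_{1/2}$)}, hence {\bf (S)}. Taking $\xi=e^{z(B_s-B_t)}$ shows that $\exp(zB_t-(z^2+K^2/2)t)$ is a supermartingale. So $z\mu-z^2/2\le K^2/2$ a.e. for all rational $z$, that is, $|\mu|\le K$.
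\end{Remark}

\subsection{Solution of the BSDE for unbounded coefficients}

We now drop {\bf (B)} and assume {\bf (N)} and {\bf (S)}. Let $\Gamma$ be the compensator of $H$ and $\Gamma^c$ its continuous part. At a predictable time $\rho$ we have $\Delta\Gamma_\rho=\bP(\Delta H_\rho=1|\G_{\rho^-})$. Hence $\Delta\Gamma\le1$, and $\Delta\Gamma<1$ wherever $\Delta H=0$. We define the survival factor $\Lambda>0$ and the test process $D$ by
$$
\Lambda_t:=e^{-\Gamma^c_t}\prod_{s\le t,\ \Delta H_s=0}(1-\Delta\Gamma_s)\;,\qquad D_t:=\frac{R_tL^0_t}{\Lambda_t}\;.
$$
If $H$ has an intensity $\lambda$, bounded or not, then
$$
D_t=\exp\Big(-\int_0^t\theta_sdW_s-\int_0^t\Big(r_s+\frac12\theta_s^2-\lambda_s\Big)ds\Big)\;.
$$
In general $D$ is not a deflator.

\begin{Theorem}\label{th2}
Assume {\bf (N)} and {\bf (S)}. The BSDE \eqref{bsde} has a solution in $\mathcal S^{\infty,+}\times\mathcal H^2\times\mathcal M^\perp$ if and only if there is a constant $C$ such that
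\begin{equation}\label{test}
\bE\big[(D_T/D_t)^q\big|\G_t\big]\le C\;,\qquad t\in[0,T]\;.
\end{equation}
The solution is then unique.
\end{Theorem}

Necessity rests on the next lemma: between two changes, a positive martingale orthogonal to $W$ cannot grow faster than $1/\Lambda$.

\begin{Lemma}\label{growth}
Assume {\bf (N)} and {\bf (S)}. Let $Z$ be a positive local martingale with $[Z,W]=0$ and $Z\le KZ_-$ for a constant $K>1$. Then
$$
Z_T\Lambda_T\le K^{H_T-H_t}Z_t\Lambda_t\;,\qquad t\in[0,T]\;.
$$
\end{Lemma}

\begin{proof}
The process $Z\Lambda$ is c\`adl\`ag and is multiplied by at most $K$ at each $\tau_k$. It is therefore enough to prove, for fixed $s<t$, that $Z_t\Lambda_t\le Z_s\Lambda_s$ on $\{t<\tau\}$, where $\tau$ is the first change strictly after $s$.

\medskip\noindent{\bf Step 1.} \textit{Localization.}
For $u\ge s$, let $\wh\Lambda_u:=e^{-(\Gamma^c_u-\Gamma^c_s)}\prod_{s<v\le u}(1-\Delta\Gamma_v)$. This process is predictable and non-increasing, and it equals $\Lambda/\Lambda_s>0$ on $[s,\tau)$. The times $\inf\{u:\wh\Lambda_u\le1/j\}$, $j\ge2$, are predictable. Using sequences which announce them, together with hitting times of $Z$ and $\int\mu^2du$, we find countably many stopping times $\rho$ with values in $[s,t]$ and with the following properties. The events $\{\rho=t\}$ cover $\{t<\tau\}$, and for each $\rho$ the quantities $Z_{\cdot\wedge\rho}-Z_{\cdot\wedge s}$, $1/\wh\Lambda_\rho$ and $\int_s^\rho\mu^2du$ are bounded. It suffices to show that $Z_\rho\wh\Lambda_\rho\le Z_s$ on $\{\rho<\tau\}$ for each such $\rho$.

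Let $j$ be a bound for $\int_s^\rho\mu^2du$ and $\rho':=\inf\{u\ge s:\int_s^u\mu^2dv\ge j+1\}$, with $\inf\emptyset=\infty$. Then $\rho'>\rho$. Let $\bQ\sim\bP$ have the density $\E(-\int\mu\one_{(s,\rho']}dW)_T$. The process
$$
\wt B_u:=W_u-W_s+\int_s^{u\wedge\rho'}\mu_vdv\;,\qquad u\in[s,T]\;,
$$
is a $(\bQ,\bG)$-Brownian motion, equal to $B-B_s$ up to $\rho'$. Set $\K:=\G_s\vee\sigma(\wt B)$.

\medskip\noindent{\bf Step 2.} \textit{Two properties of $\K$.}
First, let $m$ be a bounded $\bP$-martingale which vanishes on $[0,s]$ and satisfies $[m,W]=0$. Then
\begin{equation}\label{orth}
\bE^\bQ[m_T|\K]=0\;.
\end{equation}
Indeed, $m$ is a $\bQ$-martingale orthogonal to $\wt B$, and a bounded variable $f(\wt B)$ is a constant plus a stochastic integral with respect to $\wt B$. So $\bE^\bQ[m_T\one_Af(\wt B)]=0$ for $A\in\G_s$.

Second, every $\G_\rho$-measurable variable $\xi$ agrees on $\{\rho<\tau\}$ with a $\K$-measurable variable. To see this, note that for deterministic $u\ge s$, any $\G^0_u$-measurable variable agrees on $\{u<\tau\wedge\rho'\}$ with a $\K$-measurable one. Indeed, on this event $\eta_u=\eta_s$ and $B=B_s+\wt B$ on $[s,u]$. Let $\rho_n$ be the first point of the form $iT2^{-n}$ strictly after $\rho$, or $T$ if $\rho=T$. For each possible value $u$ of $\rho_n$, the event $\{\rho_n=u\}$ and the variable $\xi\one_{\rho_n=u}$ are $\G^0_u$-measurable. Let $E_u$ and $\xi_u$ be their $\K$-measurable counterparts. Set $\xi^n:=\xi_u$ for the first $u$ such that $E_u$ occurs, and $\xi^n:=0$ if there is none. Then $\xi^n=\xi$ on $\{\rho_n<\tau\wedge\rho'\}$. These events increase to $\{\rho<\tau\}$, so $\limsup_n\xi^n$ has the required property.

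\medskip\noindent{\bf Step 3.} \textit{Conclusion.}
Let $\bar Z$ and $\bar\Lambda$ be positive, finite, $\K$-measurable variables which agree with $Z_\rho$ and $\wh\Lambda_\rho$ on $\{\rho<\tau\}$. For $u\ge s$, integration by parts gives
$$
\frac{\one_{u\wedge\rho<\tau}}{\wh\Lambda_{u\wedge\rho}}=1-\int_{(s,u\wedge\rho\wedge\tau]}\frac{d(H_v-\Gamma_v)}{\wh\Lambda_v}\;,
$$
which is a bounded martingale of finite variation. By \eqref{orth}, $\bQ(\rho<\tau|\K)=\bar\Lambda$. Applying \eqref{orth} to $Z_{\cdot\wedge\rho}-Z_{\cdot\wedge s}$, we conclude that
$$
Z_s=\bE^\bQ[Z_\rho|\K]\ge\bar Z\,\bQ(\rho<\tau|\K)=\bar Z\bar\Lambda\;.
$$
The right-hand side equals $Z_\rho\wh\Lambda_\rho$ on $\{\rho<\tau\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Suppose that \eqref{bsde} has a solution. It is unique by Proposition \ref{verif}. Lemma \ref{growth} applies to $Z:=\E(\wh N)$, since $Z/Z_-=\Psi/\Psi_-$. As $D=Y^*/(Z\Lambda)$, we obtain
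$$
(D_T/D_t)^q\le(Y^*_T/Y^*_t)^q\,K^{|q|(H_T-H_t)}\;.
$$
Then \eqref{test} follows from H\"older's inequality, \eqref{RH} and {\bf (N)}.

Conversely, assume \eqref{test}. Set
$$
\wt\Gamma_t:=\Gamma^c_t+\sum_{s\le t,\ \Delta H_s=0}\frac{\Delta\Gamma_s}{1-\Delta\Gamma_s}\;,
$$
so that $1/\Lambda=\E(\wt\Gamma)$. The compensator of $\wt\Gamma$ is $\int\one_{\Delta\Gamma<1}d\Gamma$. Hence $\wt\Gamma-H$ is a supermartingale, and {\bf (N)} gives $\bE[\wt\Gamma_T-\wt\Gamma_\rho|\G_\rho]\le C$ for all stopping times $\rho$.

\medskip\noindent{\bf Step 1.} \textit{Improvement of the exponent.}
We have $D_T/D_\rho\le(L^0_T/L^0_\rho)\exp(\wt\Gamma_T-\wt\Gamma_\rho)$, and $L^0$ is a supermartingale. By Markov's inequality, there is a constant $K$ such that $\bP(D_T\le KD_\rho|\G_\rho)\ge1/2$ for all $\rho$. The martingale $\Xi_t:=\bE[D_T^q|\G_t]$ therefore satisfies $\frac12K^qD^q\le\Xi\le CD^q$. Since $D^q$ has no upward jumps, $\Xi/\Xi_-$ is bounded. Lemma \ref{gehring} applies to $\Xi$ and gives $\delta>0$ with
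\begin{equation}\label{testplus}
\bE\big[(D_T/D_t)^{q(1+\delta)}\big|\G_t\big]\le C\;.
\end{equation}

\medskip\noindent{\bf Step 2.} \textit{A family of deflators.}
For $\varepsilon\in(0,1/2]$, define
$$
Z^\varepsilon_t:=\E\big((1-\varepsilon)(\wt\Gamma-H)\big)_t=\frac{\varepsilon^{H_t}}{\Lambda_t}\,e^{-\varepsilon\Gamma^c_t}\prod_{s\le t,\ \Delta H_s=0}(1-\varepsilon\Delta\Gamma_s)\;.
$$
This is a positive supermartingale of finite variation. For a wealth $X$ without consumption, $RL^0X$ is a continuous local martingale. Hence $Y^\varepsilon:=RL^0Z^\varepsilon$ is a deflator. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
\begin{equation}\label{three}
(Y^\varepsilon_T/Y^\varepsilon_t)^q\le(D_T/D_t)^q\;\varepsilon^{q(H_T-H_t)}\;e^{2\varepsilon|q|(\Gamma_T-\Gamma_t)}\;.
\end{equation}

\medskip\noindent{\bf Step 3.} \textit{Choice of $\varepsilon$.}
Using $1+z/2\ge e^{z/4}$ on $[0,1]$ and $\Delta\Gamma\le1$, we get $Z^{1/2}_T/Z^{1/2}_t\ge3^{-(H_T-H_t)}e^{(\Gamma_T-\Gamma_t)/4}$. The Cauchy--Schwarz inequality and {\bf (N)} then give $\bE[e^{(\Gamma_T-\Gamma_t)/8}|\G_t]\le C$. Let $\delta':=2(1+\delta)/\delta$ and choose $\varepsilon$ such that $2\varepsilon|q|\delta'\le1/8$. Apply H\"older's inequality to \eqref{three} with the exponents $1+\delta$, $\delta'$ and $\delta'$. By \eqref{testplus} and {\bf (N)}, we get $\bE[(Y^\varepsilon_T/Y^\varepsilon_t)^q|\G_t]\le C$. Now {\bf (P$_p$)} follows from \eqref{holder}, and Proposition \ref{exist} provides a solution.
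\end{proof}

\section{Primal problem and optimal strategy}\label{primal}

The formulas of \cite{IJLN} for the optimal strategy remain valid, provided that the information drift is added to the risk premium.

\begin{Proposition}
Assume either {\bf (N)}, {\bf (B)} and {\bf (I$_p$)}, or {\bf (N)}, {\bf (S)} and \eqref{test}. Let $(\Psi,\psi,N)$ solve \eqref{bsde}, and set $\Phi:=\Psi^\beta$ and $\wh\varphi:=\beta\Psi_-^{\beta-1}\psi$. Then $V(x)=x^p\Phi_0^{1-p}/p$, and an optimal strategy and its wealth are given by
$$
\pi^*_t=\frac1{\sigma_t}\Big(\frac{\wh\varphi_t}{\Phi_{t^-}}+\frac{\theta^0_t+\mu_t}{1-p}\Big)\;,\qquad c^*_t=\frac{X^*_t}{\Phi_{t^-}}\;,\qquad X^*_t=x\,\frac{\Phi_t}{\Phi_0}\,(R_tL^*_t)^{-\beta}\;.
$$
Moreover $\Phi$ is the value process of the dual problem:
$$
\Phi_t=\essinf_L\;(R_tL_t)^{-q}\,\bE\Big[\int_t^T(R_sL_s)^qds+(R_TL_T)^q\,\Big|\,\G_t\Big]\;,
$$
where $L$ ranges over the densities of equivalent local martingale measures. The infimum is attained at $L^*$.
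\end{Proposition}

\begin{proof}
The solution exists by Theorem \ref{th1} or Theorem \ref{th2}. The first claims restate Proposition \ref{verif} and \eqref{Ystar}. For any $L$, the process $RLX^*+\int RLc^*ds$ is a non-negative local martingale. H\"older's inequality for the measure $d\bP\otimes(ds+\delta_T)$, conditionally on $\G_t$, then shows that $\Psi_t^\beta$ is at most the expression under the infimum. By \eqref{Ystar}, $(R_sL^*_s)^q$ is a constant multiple of $(X^*_s/\Phi_s)^p$. For $L=L^*$ that expression therefore equals $\Phi_t^p\Psi_t=\Phi_t$.
\end{proof}

\section{Sharpness and examples}\label{sharp}

In this section $r=\nu=0$ and $\sigma=1$, and we extend the probability space when necessary. We first show that, for times independent of $B$, any failure of {\bf (N)} in their own filtration can be turned into a failure of Theorem \ref{th1}.

\begin{Proposition}\label{Nsharp}
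Let the sequence $(\tau_k)$ be independent of $B$. Suppose that, for some $K>1$, the variables $\bE[K^{H_T-H_t}|H_s,\,s\le t]$, $t\in[0,T]$, are not uniformly bounded. Then, for every $p\in(0,1)$, there are marks such that {\bf (I$_a$)} holds for all $a\in(0,1)$, while statement (b) of Theorem \ref{th1} fails.
\end{Proposition}

\begin{proof}
Choose an integer $n$ with $(n/2)^p\ge2K$ and divide $\mathbb R$ into $n$ intervals of equal standard Gaussian measure. If $\tau_k<T$, set $\tau_k':=\tau_{k+1}\wedge T$ and let $e_k$ be the index of the interval which contains $(B_{\tau'_k}-B_{\tau_k})/\sqrt{\tau'_k-\tau_k}$. Given $B$ and $\mathcal T:=\sigma(\tau_k,k\ge1)$, draw independent signals $j_k\in\{1,\dots,n\}$, where $j_k=j$ with probability $\frac1{2n}+\frac12\one_{j=e_k}$. Set $\zeta_k:=(\tau'_k,j_k)$. If $\tau_k\ge T$, take a constant mark.

Let $t<T$ and $A\in\sigma(\eta_t)$. Then $\bP(A|\F_T\vee\mathcal T)$ is a sum of products of the probabilities of the first $H_t$ signals. In each product, the last factor lies in $[1/(2n),1]$ and the others are $\F_t\vee\mathcal T$-measurable. So there is an $\F_t\vee\mathcal T$-measurable variable $\xi$ with $\xi/(2n)\le\bP(A|\F_T\vee\mathcal T)\le\xi$. By independence, $\bE[\xi|\F_T]$ is $\F_t$-measurable. Hence $\bP(A|\F_T)\le2n\,\bP(A|\F_t)$, and {\bf (I$_a$)} holds for all $a$.

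Suppose that (b) holds and fix $t$. At each $\tau_k\in(t,T)$, the investor knows $\tau'_k$ and $j_k$. Over $[\tau_k,\tau'_k]$ she can multiply her wealth by $\frac12+\frac n2\one_{e_k=j_k}$. The strategy is obtained by applying It\^o's formula to the bounded solution of the backward heat equation with this terminal value; that solution starts from $1$ and stays above $1/2$. Given $\mathcal T$, the factors are independent, and their $p$-th moments are at least $K$. Thus $\bE[(X_T/X_t)^p|\mathcal T]\ge K^{H_T-H_t-1}$. On the other hand, $\bE[(X_T/X_t)^p|\G_t]\le\|\Psi\|_\infty$ by Proposition \ref{verif}. Conditioning both inequalities on $(H_s)_{s\le t}$ contradicts the assumption.
\end{proof}

The remaining examples have a single change and no mark, as in \cite{IJLN}.

\begin{Proposition}\label{examples}
\begin{enumerate}[(i)]
\item Every number in $(0,1)$ is the critical exponent $p^*$ of some random time.
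\item There is a random time for which {\bf (S)} holds and \eqref{bsde} has a solution for every $p\in(0,1)$, although $\bE[(L^0_T)^q]=\infty$ for every $p\in[2/3,1)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
By scaling, take $T=2$. Let $y_t:=|\int_1^t(2-s)^{-1}dB_s|$ for $t\ge1$, stopped when it reaches $1$, which happens before $T$. Let $\ell$ be its local time at zero, normalized so that $y-\ell$ is an $\ff$-martingale, and put $y=\ell=0$ on $[0,1]$. Then $y_T=1$, and $\ell_T$ is exponential with mean $1$ and independent of $\F_1$. By the Markov property, the law of $\ell_T-\ell_t$ given $\F_t$ is stochastically dominated by this exponential law.

(i) Let $\beta_0>1$ and $w:=(1-y/\beta_0)e^{\ell/\beta_0}$. This is a positive $\ff$-local martingale with $\bE[w_T]=1=w_0$, hence a martingale. Since $w_T/w_t\le e^{(\ell_T-\ell_t)/\beta_0}$, we have $\bE[w_T^\beta|\F_t]\le Cw_t^\beta$ if $\beta<\beta_0$, whereas $\bE[w_T^{\beta_0}]=\infty$. For $n\ge2$, let $w^n$ be $w$ stopped when it reaches $n$. Define $\tau$ by
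$$
\bP(\tau=1/n\,|\,\F_T)=2^{-n}w^n_T/n\;,\qquad n\ge2\;,
$$
and let $\tau=\infty$ with the remaining conditional probability, which is at least $1/2$.

If $\beta<\beta_0$, Jensen's inequality gives $\bE[(w^n_T)^\beta|\F_t]\le C(w^n_t)^\beta$, uniformly in $n$. Since $\bP(\tau>t|\F_t)\ge1/2$, Minkowski's inequality gives {\bf (I$_p$)}. Conversely, \eqref{Ip} for $t=1$ and $A=\{\tau=1/n\}$ gives $\sup_n\bE[(w^n_T)^\beta]<\infty$, so $\beta<\beta_0$ by Fatou's lemma. Hence $p^*=1-1/\beta_0$.

(ii) We use the construction of Jeanblanc and Song \cite{JS}. Let $\tau$ take its values in $[1,2]\cup\{\infty\}$, with
$$
\bP(\tau\le u|\F_T)=\frac34\,e^{-(\ell_T-\ell_u)/2}\;,\qquad u\in[1,2]\;.
$$
The process $m:=(2+y)e^{-\ell/2}$ is a bounded $\ff$-martingale, so $\bP(\tau\le u|\F_t)=\frac14m_te^{\ell_u/2}$ for $1\le u\le t$. For $A=\{\tau\in E\}$ with $E\subset[1,t]$, it follows that
$$
\bP(A|\F_T)=\frac{m_T}{m_t}\,\bP(A|\F_t)\le\frac32\,\bP(A|\F_t)\;.
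$$
Also $Z_t:=\bP(\tau>t|\F_t)$ equals $1$ for $t<1$ and $(2-y_t)/4\ge1/4$ for $t\ge1$. Thus $\bP(A|\F_T)\le4\,\bP(A|\F_t)$ for all $A\in\sigma(\eta_t)$, and statement (a) of Theorem \ref{th1} holds for every $p$.

On $(1,2]$ we have $dZ_t=Z_t(k_tdB_t-\frac12d\ell_t)$ for an $\ff$-predictable $k$. Set $k:=0$ on $[0,1]$. By the Jeulin--Yor formula \cite{Je}, the drift of $B$ up to $\tau$ is $d\langle B,Z\rangle/Z_-$, so $\mu=k$ up to $\tau$. On $\{\tau=\infty\}$ we therefore have $L^0_T=1/\E^k_T=2e^{-\ell_T/2}$. Since $\bP(\tau=\infty|\F_T)=1/4$,
$$
\bE[(L^0_T)^q]\ge2^{q-2}\,\bE\big[e^{|q|\ell_T/2}\big]\;.
$$
This is infinite for $|q|\ge2$, that is, for $p\ge2/3$.
\end{proof}

\begin{Remark}
In example (ii), the drift $\mu$ is unbounded and $\int_0^T\theta_t^2dt$ does not have all exponential moments. For $p\ge2/3$, no sufficient condition which implies a reverse H\"older inequality of order $q$ for the minimal density can detect the solution. In particular, the factor $\Lambda$ cannot be omitted from Theorem \ref{th2}.
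\end{Remark}

\section{Conclusion}

For $p\in(0,1)$ and under {\bf (N)}, we have determined when the BSDE of the regime change problem has a solution in the class used in \cite{IJLN}. For bounded coefficients, the hypotheses of immersion and bounded intensity are replaced by the single condition {\bf (I$_p$)} on the joint law of the Brownian motion and the regimes, and this condition is also necessary. For unbounded coefficients with an information drift, the answer is the explicit test \eqref{test}.

Our proofs use the continuity of the stock and the fact that the Brownian risk is traded. We leave open the case of a stock which jumps when the regime changes. When {\bf (N)} fails, Proposition \ref{Nsharp} shows that a criterion must also account for the accumulation of information over successive changes.

\end{document}
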